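# The Price of Combining Mean and Risk in Bayesian Optimization under Contextual Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization under contextual uncertainty (BOCU), as unified by Tay et al. (2024), maximizes a weighted sum of a distributionally robust value and its derivative in the margin. We determine how far their regret bound can be improved for Matérn priors of smoothness $\nu>2$. Decisions lie in $[0,1]^m$, each of $n$ contexts has probability bounded away from zero, and the reference distributions form a worst-case sequence fixed in advance. With $k=\min(m,n-1)$, the optimal Bayesian regret has exponent $\rho_0=\frac{2\nu-2+k}{4\nu-4+k}$ for the expected value, and exponent $\max\{\rho_0,\frac{\nu+k-1}{2\nu+k-1}\}$ for the mean-risk tradeoff under total variation. When $n>m$, the risk term alone has exponent at most $1/2$. The tradeoff is therefore polynomially harder than both of its ingredients whenever $n>m$ and $(m-2)(\nu-2)>2$. The cause is the set of kinks of the risk term. For mean-risk tradeoffs, the maximum mean discrepancy leaves the exponent at $\rho_0$, and no integral probability metric has a larger exponent than total variation. Thompson sampling attains these rates up to logarithmic factors.

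## 1 Introduction

Bayesian optimization (BO) seeks the maximum of an unknown function from a small number of noisy evaluations. In many applications the outcome also depends on a context that is drawn after the decision has been made, so the learner must balance the average outcome against its variability. Tay et al. (2024) express several such compromises through a single objective $\alpha v+\beta\delta$. Here $v$ is the worst expected value within a margin of a reference distribution, and $\delta$ is the derivative of $v$ in that margin. The reference distribution may change at every iteration.

For the total variation (TV) distance, they prove that their Thompson sampling algorithm, TS-BOCU, has Bayesian regret $\tilde O(\sqrt{T\gamma_T})$ plus a term proportional to the sum of the margins, where $\gamma_T$ is the maximum information gain. For a Matérn kernel, known bounds on $\gamma_T$ (Vakili et al., 2021; Iwazaki, 2025) turn the first term into $\tilde O(T^{(\nu+m)/(2\nu+m)})$. In standard BO this rate can be improved to $\tilde O(\sqrt T)$ with high probability. One might expect the same in BOCU, or at least expect $\alpha v+\beta\delta$ to be no harder than the harder of $v$ and $\delta$.

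This paper shows that both expectations fail. For the TV mean-risk tradeoff with $n>m$ contexts, we construct reference sequences on which every algorithm has regret $\Omega(T^{(\nu+m-1)/(2\nu+m-1)})$. At most one dimension can thus be removed from the bound of Tay et al. The risk term holds the best decision on a surface where two contexts tie, while the expected value moves it along that surface. The learner is forced to estimate the surface, which neither term requires alone.

We also sharpen the analysis of TS-BOCU until it matches our lower bounds up to logarithms. This gives the exact exponent for every TV objective with $\alpha>0$ and margin below $2$, and for mean-risk tradeoffs under several other distances (Table 1). All results assume a Matérn prior with $\nu>2$, a cube of decisions, and context probabilities bounded below by a sufficiently small constant.

**Related work.** The closest work is Tay et al. (2024), which builds on distributionally robust BO (Kirschner et al., 2020) and worst-case sensitivity (Gotoh et al., 2020). Inatsu (2025) obtains expected regret of order $\sqrt{T\gamma_T}$ for several robustness measures. Changing references resemble the random scalarizations of Paria et al. (2019), whose guarantees also depend on $\gamma_T$.

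Under a Gaussian process (GP) prior and a fixed objective, Scarlett (2018) proves nearly matching $\sqrt T$ bounds in one dimension. Iwazaki (2025) and Takeno & Iwazaki (2026) prove high-probability $\tilde O(\sqrt T)$ bounds in any dimension, the latter for Thompson sampling and all $\nu>2$. Like them, we use quadratic growth at the maximizer. Lower bounds of order about $\sqrt{T\gamma_T}$ are known for a worst-case function in a reproducing kernel Hilbert space (Scarlett et al., 2017; Ma & Scarlett, 2026), but they do not apply to a function drawn from the prior. We know of no earlier Bayesian lower bound for BOCU.

Several of our tools have precedents. The lower bound uses disjoint bumps, as in Rigollet & Zeevi (2010), and the observation of Shamir (2013) that information about a quadratic maximum must be paid for in regret. The upper bound uses posterior exchangeability (Russo & Van Roy, 2014), log-determinant potentials (Srinivas et al., 2010), partitions into small cubes (Janz et al., 2020), and information about a compressed target (Dong & Van Roy, 2018).

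## 2 Preliminaries

The decision set is $\mathcal X=[0,1]^m$, and there are $n\ge2$ distinct contexts $c^{(1)},\dots,c^{(n)}\in\mathbb R^\ell$. The function $f$ is a centered GP on $\mathbb R^{m+\ell}$ with an isotropic, unit-variance Matérn kernel of smoothness $\nu>2$. Write $F(x)=(f(x,c^{(i)}))_{i=1}^n$.

At iteration $t$ the learner chooses $x_t$, and an index $i_t\sim p_t^*$ is drawn independently. The learner observes $i_t$ and $y_t=F_{i_t}(x_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. As in Tay et al., every entry of $p_t^*$ is at least $p_{\min}>0$. Given the data $\mathcal D_{t-1}$, the posterior mean of $F$ is $\mu_{t-1}$, and the posterior standard deviation of $F_i(x)$ is $\sigma_{t-1}(x,i)$.

For a distance $d$, a reference distribution $p$ and $z\in\mathbb R^n$, let $v(z,\epsilon)$ be the minimum of $q^\top z$ over distributions $q$ with $d(p,q)\le\epsilon$. Let $\delta(z,\epsilon)$ be its right derivative in $\epsilon$. For $\alpha,\beta\ge0$, the objective is
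$$\phi_{p,\epsilon}(z)=\alpha v(z,\epsilon)+\beta\delta(z,\epsilon).$$
Every such objective satisfies
$$\phi(sz)=s\phi(z)\quad(s>0),\qquad \phi(z+s\mathbf 1)=\phi(z)+\alpha s\quad(s\in\mathbb R).\tag{1}$$
At $\epsilon=0$ it is called *stochastic optimization* (SO) if $\alpha>0=\beta$, *worst-case sensitivity* (WCS) if $\beta>0=\alpha$, and the *mean-risk tradeoff* (MR) if $\alpha,\beta>0$.

The sequence $(p_t,\epsilon_t,p_t^*)_{t\le T}$ is deterministic. With $\phi_t=\phi_{p_t,\epsilon_t}$ and $g_t=\phi_t\circ F$, define
$$r_t(x)=\max_{\mathcal X}g_t-g_t(x),\qquad \mathrm{BayesRegret}(T)=\mathbb E\sum_{t=1}^Tr_t(x_t).$$
TS-BOCU draws $\tilde F$ from the posterior and plays a maximizer of $\phi_t\circ\tilde F$, breaking ties by a fixed measurable rule. For a constant margin $\epsilon$, let
$$\mathrm{OPT}(T)=\sup_{p_1,\dots,p_T}\ \inf_{\text{algorithms}}\ \mathrm{BayesRegret}(T),$$
where $p_t^*=p_t$ has entries at least $p_{\min}$. The algorithm may know the whole sequence. For TV, these instances satisfy all assumptions of the regret theorem of Tay et al.

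**Distances.** An *integral probability metric* (IPM) here means $d(p,q)=\|p-q\|$ for a norm on $\mathbf 1^\perp$. If $p$ has full support, small balls around $p$ lie in the simplex, so
$$\phi_{p,0}(z)=\alpha p^\top z-\beta N(z),\qquad N(z)=\max\{a^\top z:a\perp\mathbf 1,\ \|a\|\le1\}.\tag{2}$$
By duality, every seminorm $N$ with kernel $\mathbb R\mathbf 1$ arises in this way. We use three examples, with $|\cdot|$ denoting the Euclidean norm.

- TV is $\|p-q\|_1$ and has $N(z)=\frac12(\max_i z_i-\min_i z_i)$.
- The maximum mean discrepancy (MMD), with a positive definite Gram matrix, has $N(z)=|Mz|$ for a matrix $M$ of rank $n-1$.
- For $1\le j\le n-2$, the IPM $d_j$ has $N(z)=|Mz|+|M_jz|$, where $M_jz=(z_i-z_{j+1})_{i\le j}$. It adds a penalty for dispersion within a group of $j+1$ contexts.

**Conventions.** Constants $c,C>0$ may depend on all fixed problem parameters, but not on $T$. The symbols $\lessapprox$, $\tilde O$ and $\tilde\Theta$ also hide powers of $\ln T$. The standard basis vectors are $\mathbf e_i$. Set $k=\min(m,n-1)$ and
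$$\rho_0=\frac{2\nu-2+k}{4\nu-4+k},\qquad \rho_j=\frac{\nu+(k-j)_+}{2\nu+(k-j)_+}\quad(j\ge1).$$

## 3 A General Framework with Second Differences

Our bounds depend on an objective through the size of the set where it fails to be smooth. The first definition exhibits a piece of that set.

**Definition 3.1.** Fix $\epsilon$. The objective has a *ridge of codimension $j\ge0$* if, for all $(p,z)$ near some $(p^0,z^0)$,
$$\phi_{p,\epsilon}(z)=\alpha p^\top z+\varphi(z)-|Az|.\tag{3}$$
Here the entries of $p^0$ exceed $p_{\min}$, the function $\varphi$ is smooth near $z^0$, and $A\in\mathbb R^{j\times n}$ has rank $j$ and satisfies $A\mathbf 1=Az^0=0$. For $j=0$ the last term is absent.

The second definition bounds the nonsmooth set from above, simultaneously for all references.

**Definition 3.2.** A set $\Phi$ of objectives is *$j$-regular*, for $j\ge1$, if there is a constant $C_0$ with two properties. Every $\phi\in\Phi$ is $C_0$-Lipschitz, and the function
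$$\Omega_u(z)=\sup\left(\frac{|\phi(y+a+b)-\phi(y+a)-\phi(y+b)+\phi(y)|}{|a|}-\frac{C_0|b|}{u}\right)_+$$
satisfies $\mathbb E\,\Omega_u(F(0))\le Cu^j$ for all $u>0$. The supremum is over $\phi\in\Phi$ and $|y-z|,|a|,|b|\le u$ with $a\ne0$.

Directly from the definition,
$$\Omega_u(z)\le\Omega_{u'}(z')\quad\text{whenever }u+|z-z'|\le u'.\tag{4}$$
The next proposition classifies the objectives of Section 2. Proofs are in Appendix A.

**Proposition 3.3.** *Let $\alpha>0$. For the claims about ridges, assume $p_{\min}<(1-\epsilon/2)/n$.*

1. *The SO objectives are $j$-regular for every $j$ and have a ridge of codimension $0$.*
2. *The TV objectives, over all $p$ and $\epsilon$, are $1$-regular. For $\epsilon<2$ they have a ridge of codimension $0$, and also one of codimension $1$ if $n\ge3$ and $\beta+\epsilon>0$.*
3. *For every IPM, the MR objectives with full-support references are $1$-regular.*
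4. *For MMD, those MR objectives are $(n-1)$-regular and have a ridge of codimension $0$. For $d_j$, they are $j$-regular and have ridges of codimensions $0$ and $j$.*

## 4 A General Lower Bound

**Theorem 4.1.** *If $\alpha>0$ and the objective has a ridge of codimension $j$ with $0\le j\le k$, then for all large $T$,*
$$\mathrm{OPT}(T)\ge c\,T^{\rho_j}.$$
*This remains true if the learner observes all $n$ coordinates of $F(x_t)$, each with independent noise.*

The idea is as follows. The references move the maximizer among about $h^{-(k-j)}$ sites that are a distance $h$ apart. Around each site, the prior hides a fluctuation of height $h^\nu$ and slope $h^{\nu-1}$. At a smooth maximum only the slope matters, and its cost is the square $h^{2\nu-2}$. At a kink the height matters, and it costs the larger amount $h^\nu$. Kinks thus offer fewer sites but a higher cost per site.

### 4.1 Theoretical Analysis of TS-BOCU

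**Theorem 4.2.** *If $\alpha>0$ and $\phi_1,\dots,\phi_T$ belong to a fixed $j$-regular set, then TS-BOCU satisfies*
$$\mathrm{BayesRegret}(T)=\tilde O\big(T^{\max(\rho_0,\rho_j)}\big).$$

For TV this covers arbitrary sequences of references and margins, and the exponent is strictly below $(\nu+m)/(2\nu+m)$. Because we use $p_{\min}$ for both terms of the objective, neither the sum of the margins nor the condition $d(p_t,p_t^*)\le\epsilon_t$ is needed. A TV objective that stays fixed is easier.

**Proposition 4.3.** *Let $d$ be TV. TS-BOCU has Bayesian regret $\tilde O(\sqrt T)$ in each of the following cases:*

1. *$\alpha>0$ and $(p_t,\epsilon_t)$ equals one fixed pair;*
2. *the objective is WCS, $n>m$, and the $p_t$ are arbitrary with full support.*

Inserting Proposition 3.3 into the two theorems gives the exponents. A ridge of codimension $j\ge k$ is never needed, since then $\rho_j=1/2<\rho_0$.

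**Corollary 4.4.** *If $0<p_{\min}<(1-\epsilon/2)/n$, then $\mathrm{OPT}(T)$ is as in Table 1. TS-BOCU attains each upper bound.*

Table 1: Optimal Bayesian regret for a Matérn prior with $\nu>2$.

| Objective | Distance | $\mathrm{OPT}(T)$ |
|---|---|---|
| WCS, with $n>m$ | TV | $\tilde O(T^{1/2})$ |
| SO | not used | $\tilde\Theta(T^{\rho_0})$ |
| MR | MMD | $\tilde\Theta(T^{\rho_0})$ |
| MR | $d_j$ | $\tilde\Theta(T^{\max(\rho_0,\rho_j)})$ |
| MR | any IPM | $\tilde O(T^{\max(\rho_0,\rho_1)})$ |
| $\alpha>0$, $\beta+\epsilon>0$, $\epsilon<2$ (includes MR) | TV | $\tilde\Theta(T^{\max(\rho_0,\rho_1)})$ |

**Conditions for a separation.** Elementary algebra gives, for $j\ge1$,
$$\rho_j>\rho_0\iff(k-2j)(\nu-2)>2j.$$
Hence, for $n>m$, the TV mean-risk tradeoff is polynomially harder than both SO and WCS exactly when $(m-2)(\nu-2)>2$. For the Matérn-$5/2$ kernel this means $m\ge7$. The bound of Tay et al. is a sum of an $\alpha$ term and a $\beta$ term. In this regime, no algorithm can satisfy such a bound with each term at its own optimal rate.

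**The distance affects the rate.** In the same regime, replacing TV by MMD lowers the exponent of MR to that of SO. TV has the largest exponent among all IPMs, and the distances $d_j$ realize each intermediate value $\rho_j>\rho_0$.

**Scope of the assumptions.** The hard reference sequence depends on $T$, and Proposition 4.3 shows that a fixed reference would not suffice for TV. We do not optimize the dependence on $m$, $n$ or $p_{\min}$. For distances other than TV, Table 1 concerns margin zero only. Sampling and maximization in TS-BOCU are taken to be exact.

## 5 Conclusion

For Matérn priors with $\nu>2$ and changing references, we have determined how far the regret exponent of Tay et al. (2024) can be lowered. Their algorithm is already optimal up to logarithms for TV objectives with $\alpha>0$ and margin below $2$. Combining objectives can nevertheless carry a polynomial cost, which in our examples is set by the codimension of the kinks. Exact exponents for other distances at positive margins, where the kinks can move with the reference, are not settled here.

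## References

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.

V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. In *Proc. NeurIPS*, 2018.

J. Gotoh, M. J. Kim, and A. E. B. Lim. Worst-case sensitivity. arXiv:2010.10794, 2020.

Y. Inatsu. Bayesian optimization of robustness measures under input uncertainty: A randomized Gaussian process upper confidence bound approach. arXiv:2504.03172, 2025.

S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. In *Proc. NeurIPS*, 2025.

D. Janz, D. Burt, and J. González. Bandit optimisation of functions in the Matérn kernel RKHS. In *Proc. AISTATS*, 2020.

J. Kirschner, I. Bogunovic, S. Jegelka, and A. Krause. Distributionally robust Bayesian optimization. In *Proc. AISTATS*, 2020.

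T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

B. Paria, K. Kandasamy, and B. Póczos. A flexible framework for multi-objective Bayesian optimization using random scalarizations. In *Proc. UAI*, 2019.

P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. In *Proc. COLT*, 2010.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.

J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. In *Proc. ICML*, 2018.

J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. In *Proc. COLT*, 2017.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In *Proc. COLT*, 2013.

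N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *Proc. ICML*, 2010.

S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.

S. S. Tay, C. S. Foo, D. Urano, R. C. X. Leong, and B. K. H. Low. A unified framework for Bayesian optimization under contextual uncertainty. In *Proc. ICLR*, 2024.

S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. In *Proc. AISTATS*, 2021.

# A Proofs

Throughout, $T$ is sufficiently large and $\nabla F$ is the $n\times m$ Jacobian. Lemmas are proved in Sections A.5–A.8. The first collects properties of the prior.

**Lemma A.1.**

1. *Each $F_i$ has spectral density at most $C(1+|\omega|)^{-2\nu-m}$. The paths of $F$ are $C^2$, and $\|F\|_{C^2(\mathcal X)}$ has Gaussian tails. Increments of $F$ and $\nabla F$ have variance at most $C|x-x'|^2$.*
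2. *$F(x)$ and $\nabla F(x)$ are independent, nondegenerate Gaussians whose laws do not depend on $x$.*
3. *The Cameron–Martin space $\mathcal H$ of $F|_{\mathcal X}$ contains the restriction of every smooth function. For fixed $\psi\in C_c^\infty(\mathbb R^m;\mathbb R^n)$, the functions $h^\nu\psi((\cdot-\zeta)/h)$ are bounded in $\mathcal H$, uniformly over $\zeta$ and $h\le1$.*

### A.1 Proof of Proposition 3.3

By Lemma A.1, $F(0)$ is within distance $u$ of a fixed subspace of codimension $j$ with probability at most $Cu^j$. Also $\Omega_u\le2C_0$, and all points in the definition of $\Omega_u(z)$ lie in the closed ball $\mathbb B(z,3u)$.

*Part 1* is immediate, since the objectives are linear.

*Part 2.* The worst distribution moves mass $\epsilon/2$, or as much as is available, from the largest coordinates of $z$ to the smallest (Tay et al., 2024, Lemma A.11). Put $q_s(z)=\max_{S:\,p(S)>s}\min_{i\in S}z_i$ for $s<1$, and $q_s(z)=\min_i z_i$ for $s\ge1$. Then
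$$v=p^\top z-\int_0^{\epsilon/2}\big(q_s(z)-\min_iz_i\big)\,ds,\qquad \delta=-\tfrac12\big(q_{\epsilon/2}(z)-\min_iz_i\big).$$
Both are $1$-Lipschitz, and both are linear on each cone on which the coordinates have a fixed order. Thus $\Omega_u(z)=0$ unless $\mathbb B(z,3u)$ meets a hyperplane $\{z_i=z_{i'}\}$. This proves $1$-regularity.

Take $p^0=(1-\epsilon/2)\mathbf 1/n+(\epsilon/2)\mathbf e_n$. If $p$ is near $p^0$ and $z_n$ is the unique largest coordinate, then
$$\phi_{p,\epsilon}(z)=\alpha p^\top z-b\,(z_n-\min_iz_i),\qquad b=(\alpha\epsilon+\beta)/2.$$
A point $z^0$ with increasing coordinates gives codimension $0$. A point with $z_1^0=z_2^0<z_3^0<\dots<z_n^0$ gives codimension $1$, with $Az=b(z_1-z_2)/2$.

*Part 3.* By (2), $\Omega_u(z)$ is at most $\beta$ times the diameter of the set of subgradients of $N$ on $\mathbb B(z,3u)$. Choose $\lambda\in\partial N(z)$, and let
$$H(y)=N(z+y)-N(z)-\lambda^\top y\ge0.$$
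This function is convex, so its subgradients on $\mathbb B(0,3u)$ have norm at most $u^{-1}\max_{\mathbb B(0,4u)}H$. The ball $\mathbb B(0,4u)$ lies in the convex hull of the points $\pm u'\mathbf e_i$, where $u'=4\sqrt n\,u$. Bounding the maximum by the sum over these points gives
$$\Omega_u(z)\le\frac{2\beta}u\sum_{i=1}^n\big[N(z+u'\mathbf e_i)+N(z-u'\mathbf e_i)-2N(z)\big].$$
The function $y\mapsto\mathbb EN(F(0)+y)$ is a Gaussian smoothing of a Lipschitz function, so its Hessian is bounded. Hence $\mathbb E\Omega_u(F(0))\le Cu$.

*Part 4.* The Hessian of $|Mz|$ has norm at most $C/\operatorname{dist}(z,\ker M)$, and likewise for $M_j$. For large $C_0$, therefore, $\Omega_u(z)=0$ whenever $z$ is at least $4u$ away from the relevant kernels. Their codimensions are $n-1$ and $j$, which proves regularity. Any $z^0$ outside the kernels gives a ridge of codimension $0$. For $d_j$, the choice $z^0=\mathbf e_n$, $A=\beta M_j$ gives codimension $j$. In all cases take $p^0$ uniform. □

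### A.2 Proof of Theorem 4.1

We use two standard facts (Bogachev, 1998). First, every $C^2$ ball centered at an element of $\mathcal H$ has positive prior probability. Second, each $\psi\in\mathcal H$ has an associated variable $I(\psi)\sim\mathcal N(0,\|\psi\|_{\mathcal H}^2)$, jointly Gaussian with $F$, such that for measurable $\Psi\ge0$,
$$\mathbb E\Psi(F)=\mathbb E\big[\Psi(F+\psi)\,e^{-I(\psi)-\|\psi\|_{\mathcal H}^2/2}\big].\tag{5}$$
When $j=0$, omit all terms involving $A$, $G$ or $\lambda$ below.

**Step 1: an open set of functions.** By (1), $\varphi$ extends to a positively homogeneous function that is invariant under adding multiples of $\mathbf 1$. Replace $z^0$ by a large multiple of itself. We may then assume that (3) holds, with $\|\nabla^2\varphi\|\le\alpha/2$, throughout $\mathcal O=\mathbb B(z^0,\sqrt m+1)+\mathbb R\mathbf 1$.

Choose $B\in\mathbb R^{n\times m}$ whose first $k$ columns are orthonormal and orthogonal to $\mathbf 1$, whose first $j$ columns span the row space of $A$, and whose last $m-k$ columns vanish. Let $x^0$ be the center of $\mathcal X$ and write $y=x-x^0$. Define
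$$F^0(x)=z^0+By-(|y|^2+b^\top y)\mathbf 1,\qquad b=B^\top\big(p^0+\nabla\varphi(z^0)/\alpha\big).$$
We use references $p(\theta)=p^0+B\theta$ for small $\theta$ in $V=\operatorname{span}(\mathbf e_{j+1},\dots,\mathbf e_k)\subset\mathbb R^m$. For $F$ near $F^0$, the objective is $S_\theta-|G|$, where
$$S_\theta=\alpha p(\theta)^\top F+\varphi(F),\qquad G=AF.$$
At $F=F^0$, the map $G=ABy$ is affine, and up to a term independent of $x$,
$$S_\theta(x)=\alpha(\theta^\top y-|y|^2)+\varphi(z^0+By)-\nabla\varphi(z^0)^\top By.$$
Its Hessian is within $\alpha/2$ of $-2\alpha I$.

Consider the following equations in $(x,\lambda)\in\operatorname{int}\mathcal X\times\mathbb R^j$:
$$\nabla(S_\theta+\lambda^\top G)(x)=0,\qquad G(x)=0.\tag{6}$$
At $(F,\theta)=(F^0,0)$ they are solved by $(x^0,0)$. Their Jacobian there is invertible, because the Hessian is negative definite and $AB$ has rank $j$. The implicit function theorem gives a solution $(x_\theta(F),\lambda_\theta(F))$ that is $C^1$ in $(F,\theta)\in C^2(\mathcal X)\times V$.

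The derivative of $x_\theta$ in $\theta$ is injective at $(F^0,0)$. Indeed, a vector $\dot\theta$ in its kernel satisfies $\alpha\dot\theta=-(AB)^\top\dot\lambda$, so it lies in $V\cap\operatorname{span}(\mathbf e_1,\dots,\mathbf e_j)=\{0\}$.

By continuity, there are a $C^2$ ball $U^+$ around $F^0$ and a ball $V_0\subset V$ around $0$ on which:

- $|x_\theta(F)-x^0|\le1/4$ and $|\lambda_\theta(F)|\le1/2$;
- $|x_\theta(F)-x_{\theta'}(F)|\ge c|\theta-\theta'|$;
- the Hessian of $S_\theta+\lambda_\theta^\top G$ lies between $-3\alpha I$ and $-\alpha I$ on $\mathcal X$.

The objective is at most $S_\theta+\lambda_\theta^\top G-|G|/2$, with equality at $x_\theta(F)$. So $x_\theta(F)$ is the maximizer, and the regret of any $x$ satisfies
$$r_\theta(x;F)\ge\tfrac\alpha2|x-x_\theta(F)|^2+\tfrac12|AF(x)|.\tag{7}$$
Let $U$ be the ball around $F^0$ with half the radius of $U^+$, and let $\pi_0=\mathbb P(F\in U)>0$.

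**Step 2: references and perturbations.** Put $\eta=h^{2\nu-2}$ if $j=0$, and $\eta=h^\nu$ otherwise. Determine $h$ by $T\eta^2=h^{-(k-j)}$. Then $T\eta=T^{\rho_j}$, and $\sqrt\eta=o(h)$ because $\nu>2$.

Choose $\theta_1,\dots,\theta_J\in V_0$, with $J\asymp h^{-(k-j)}$, that are $Ch$-separated. For large $C$, the points $x^l(F)=x_{\theta_l}(F)$ are $6h$-separated for every $F\in U^+$. Let the references cycle through $p(\theta_1),\dots,p(\theta_J)$. Let $\zeta_l=\zeta_l(F)$ be a point of the grid $\mathcal Z=\sqrt\eta\,\mathbb Z^m\cap\mathcal X$ nearest to $x^l(F)$.

Fix a smooth $\psi:\mathbb R^m\to[0,1]$, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. For $\zeta\in\mathcal Z$, set
$$\psi_\zeta(x)=\psi\Big(\frac{x-\zeta}h\Big)\cdot\begin{cases}\sqrt\eta\;\big(\mathbf e_1^\top(x-\zeta)\big)\mathbf 1,&j=0,\\ \eta\,B\mathbf e_1,&j\ge1.\end{cases}$$
Lemma A.1 gives $\|\psi_\zeta\|_{\mathcal H}\le C$. Also $\|\psi_\zeta\|_{C^2}\le Ch^{\nu-2}$, so $F^l=F+\psi_{\zeta_l}$ lies in $U^+$ whenever $F\in U$. For such $F$, all $x$, and all $l,l'$, we claim
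$$|x^l(F^l)-\zeta_l|\le C\sqrt\eta,\tag{8}$$
$$r_{\theta_l}(x;F)+r_{\theta_l}(x;F^l)\ge c\eta,\tag{9}$$
$$\sum_{l=1}^J|\psi_{\zeta_l}(x)|^2\le C\eta\big(\eta+r_{\theta_{l'}}(x;F)\big).\tag{10}$$

*Suppose $j\ge1$.* The perturbation changes the objective by at most $C\eta$, so (7) gives (8). If $|x-\zeta_l|\le h/2$, then $|AF^l(x)-AF(x)|=\eta|AB\mathbf e_1|$, and the second term of (7) gives (9). Otherwise the first term of (7) is at least $ch^2\ge c\eta$. The supports are disjoint, so the sum in (10) is at most $\eta^2$.

*Suppose $j=0$.* By (1), the perturbed objective has gradient $\alpha\sqrt\eta\,\mathbf e_1$ at $x^l(F)$. The Hessian bounds imply
$$\sqrt\eta/3\le|x^l(F^l)-x^l(F)|\le\sqrt\eta.$$
This gives (8), and together with (7) it gives (9). In (10), at most one summand is nonzero, say the $l$-th, and it is at most $\eta|x-\zeta_l|^2$. In that case $|x-x^l(F)|\le2h$, so separation gives $|x-x^l(F)|\le|x-x^{l'}(F)|$. Now (7) gives (10).

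**Step 3: testing.** Fix an algorithm. Let $P_F$ be the law of its history under $F$. Let $R_l(F)$ be its expected regret under $F$ on the iterations with reference $p(\theta_l)$, and let $R=\sum_lR_l$.

If $\mathbb ER(F)>\pi_0T\eta/2$, we are done. Otherwise, by Markov's inequality, $U'=U\cap\{R\le T\eta\}$ has probability at least $\pi_0/2$. For $F\in U'$, under either kind of feedback, the chain rule for relative entropy and (10) give
$$\sum_l\mathrm{KL}(P_F\|P_{F^l})\le\frac1{2\sigma^2}\mathbb E_{P_F}\sum_{t,l}|\psi_{\zeta_l}(x_t)|^2\le CT\eta^2\le C_1J.$$
Thus at least half of the indices $l$ have divergence at most $2C_1$. Call these indices *hidden*.

The Bretagnolle–Huber inequality states that $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Lattimore & Szepesvári, 2020, Theorem 14.2). Since $T/J\to\infty$, combining it with (9) shows that every hidden $l$ satisfies
$$R_l(F)+R_l(F^l)\ge cT\eta/J.\tag{11}$$

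**Step 4: averaging over the prior.** The center $\zeta_l$ depends on $F$, so we must control the density in (5) at a random center. We claim that for $K>0$,
$$\mathbb P\big(F\in U,\ I(\psi_{\zeta_l})>K\big)\le C/K^2.\tag{12}$$
Suppose $F\in U$ and $\zeta_l=\zeta$. Then $(z,\Gamma)=(F(\zeta),\nabla F(\zeta))$ lies in a fixed bounded set, with $z\in\mathcal O$. By (6), it satisfies
$$|Az|\le C\sqrt\eta,\qquad\big|\Gamma^\top\big(\alpha p(\theta_l)+\nabla\varphi(z)+A^\top\lambda\big)\big|\le C\sqrt\eta$$
for some $\lambda$ in a fixed $\sqrt\eta$-net of the unit ball of $\mathbb R^j$. Let $E_l$ be the set of such pairs $(z,\Gamma)$.

The admissible $z$ have volume $O(\eta^{j/2})$, and the net has $O(\eta^{-j/2})$ points. The vector multiplying $\Gamma^\top$ has coordinate sum $\alpha$, hence norm at least $\alpha/\sqrt n$. For fixed $(z,\lambda)$, the admissible $\Gamma$ therefore have volume $O(\eta^{m/2})$. By Lemma A.1, $(F(\zeta),\nabla F(\zeta))\in E_l$ with probability $O(\eta^{m/2})$.

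Conditional on any value of this pair in the bounded set $E_l$, the Gaussian variable $I(\psi_\zeta)$ has bounded mean and variance. Markov's inequality for its square, summed over the $O(\eta^{-m/2})$ grid points, proves (12).

Let $\mathcal A_l$ be the event that $F\in U'$, that $l$ is hidden, and that $I(\psi_{\zeta_l})\le K$. For a large constant $K$,
$$\sum_l\mathbb P(\mathcal A_l)\ge J\pi_0/4-CJ/K^2\ge J\pi_0/8.$$
With the constant from (8), define
$$\Psi_{l,\zeta}(F)=R_l(F)\,\mathbb 1\{F\in U^+,\ |x^l(F)-\zeta|\le C\sqrt\eta\}.$$
The spacing of the grid gives $\sum_\zeta\Psi_{l,\zeta}\le CR_l$. By (8) and (5),
$$\mathbb E[\mathbb 1_{\mathcal A_l}R_l(F^l)]\le\sum_\zeta\mathbb E\big[\mathbb 1\{I(\psi_\zeta)\le K\}\Psi_{l,\zeta}(F+\psi_\zeta)\big]\le C\,\mathbb ER_l(F).$$
Multiply (11) by $\mathbb 1_{\mathcal A_l}$, take expectations, and sum over $l$. This yields $\mathbb ER(F)\ge cT\eta=cT^{\rho_j}$. □

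### A.3 Proof of Theorem 4.2

Let $L=C\sqrt{\ln T}$ with $C$ large. Let $\mathcal E$ be the event that $F$ and $\nabla F$ are $L$-Lipschitz on $\mathcal X$. For dyadic $u\le1$, a *$u$-cell* is a cube of the regular partition of $\mathcal X$ with side $u$.

We need three lemmas. The first is a continuous analogue of the winner-gap bound of Beier & Vöcking (2006).

**Lemma A.2.** *Let $\alpha>0$. Let $\kappa_t(F)$ be the largest $\kappa\ge0$ such that $r_t(x)\ge\kappa|x-x^*|^2$ for all $x$, where $x^*$ maximizes $g_t$. Then $\mathbb P(\kappa_t(F)<u)\le Cu$ for all $u>0$.*

The second separates the posterior error into a part that is learned quickly and a part with small slope. An omitted context index means the maximum over contexts.

**Lemma A.3.** *Fix a dyadic $s\in[1/T,1]$. There are functions $\hat\sigma_{t-1}(x,i)\ge0$, determined by $\mathcal D_{t-1}$, with the following properties.*

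1. *Let $\tilde F$ be the sample at iteration $t$, and let $\Delta=F-\tilde F$. Let $\mathcal G_t$ be the event that $\mathcal E$ holds for both $F$ and $\tilde F$ and that, for all $x,x'\in\mathcal X$ with $|x-x'|\le s$,*
$$|\Delta(x)|\le L\big(\sigma_{t-1}(x)+1/T\big),\tag{13}$$
$$|\Delta(x)-\Delta(x')|\le L\big(\hat\sigma_{t-1}(x)+\hat\sigma_{t-1}(x')+s^{\nu-1}|x-x'|+1/T\big).\tag{14}$$
*Then $\mathbb P(\mathcal G_t)\ge1-T^{-2}$.*
2. *Every $s$-cell $Q$ satisfies $\sum_{t:x_t\in Q}\hat\sigma_{t-1}^2(x_t,i_t)\le C\ln T$.*
3. *For $u\ge1/T$ and every $u$-cell $Q$, at most $Cu^{-2\nu}\ln T$ iterations have $x_t\in Q$ and $\sigma_{t-1}(x_t,i_t)>(u/2)^\nu$.*

The third counts the cells in which a decision can be nearly optimal.

**Lemma A.4.** *Let $\mathcal N_u$ be the set of $u$-cells containing a point $x$ with $r_t(x)\le L^2u^2$ for some $t$. Under the assumptions of Theorem 4.2,*
$$\mathbb E\big[\mathbb 1_{\mathcal E}|\mathcal N_u|\big]\lessapprox u^{-k},\qquad\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_{Q\in\mathcal N_u}\sup_{x\in Q}\Omega_{2Lu}(F(x))\Big]\lessapprox u^{j-k}.$$
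*Under the assumptions of Proposition 4.3, $\mathbb E[\mathbb 1_{\mathcal E}|\mathcal N_u|]\lessapprox1$.*

Let $\rho=\max(\rho_0,\rho_j)$. Choose a dyadic $s$ such that $\eta:=s^{2\nu-2}\asymp T^{\rho-1}$. Then
$$1/T\le\eta\le s^\nu,\qquad s^{-k}\le CT\eta^2,\qquad\eta^{-(k-j)_+/\nu}\le CT\eta^2.\tag{15}$$

**Step 1: one iteration.** Fix $t$ and write $\phi=\phi_t$. Let $x^*$ and $x=x_t$ be the maximizers for $F$ and $\tilde F$, selected by the same rule. Given $\mathcal D_{t-1}$, the functions $F$ and $\tilde F$ are independent and identically distributed. Define
$$R=\big[\phi(F(x^*))-\phi(F(x))\big]+\big[\phi(\tilde F(x))-\phi(\tilde F(x^*))\big].$$
Both brackets are nonnegative, and the first is $r_t(x_t)$.

Let $D=|x-x^*|$ and $\kappa=\min(\kappa_t(F),\kappa_t(\tilde F))$. Let $w$ and $\hat w$ be the maxima of $\sigma_{t-1}$ and $\hat\sigma_{t-1}$ over $\{x,x^*\}$. These quantities, as well as $R$ and $\mathcal G_t$, are unchanged when $F$ and $\tilde F$ are exchanged.

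Since $\mathbb ER^2\le C$, the complement of $\mathcal G_t$ contributes at most $C/T$ to $\mathbb ER$. On $\mathcal G_t$,
$$\kappa D^2\le R\le2C_0L(w+\eta)\le CL.\tag{16}$$
By Lemma A.2, outcomes in $\mathcal G_t$ with $R\le L^6\eta(1+1/\kappa)$ contribute at most
$$\mathbb E\min\{L^6\eta(1+1/\kappa),\,CL\}\lessapprox\eta.$$

Consider the remaining outcomes in $\mathcal G_t$. There, (16) gives $w>\eta$ and $R\le CLw\le L^2w$. Moreover, $D^2\le R/\kappa\le R^2/(L^6\eta)$, so
$$\sqrt\eta\,D\le R/L^3\le w,\qquad\eta\le R/L^6.\tag{17}$$

If $w\ge s^\nu$, we keep the bound $R\le CLw$. Otherwise, put $u=w^{1/\nu}<s$. Then $w\le u\sqrt\eta$, and (17) gives $D\le u$. Set
$$y=F(x),\qquad a=-\Delta(x),\qquad b=F(x^*)-F(x).$$
We have $|a|\le2Lw\le2Lu$ and $|b|\le LD\le Lu$. Also
$$\tilde F(x^*)=y+a+b+\Delta(x)-\Delta(x^*).$$
Definition 3.2 at radius $2Lu$, together with (14), gives
$$R\le2Lw\,\Omega_{2Lu}(F(x))+C_0L\frac wuD+C_0L\big(2\hat w+\sqrt\eta D+\eta\big).$$
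Since $w/u\le\sqrt\eta$, the terms involving $D$ or $\eta$ total at most $CR/L^2\le R/2$ by (17). Hence
$$R\le CL\big(\hat w+w\,\Omega_{2Lu}(F(x))\big),\qquad R\le L^2s^2.\tag{18}$$
By symmetry, (18) also holds with $\tilde F(x^*)$ in place of $F(x)$.

**Step 2: passing to the observed point.** Define the nonnegative functions
$$W_1(x,\hat w)=\hat w\,\mathbb 1\{r_t(x)\le L^2s^2\},$$
$$W_2(x,w)=w\,\mathbb 1\{w>\eta,\ r_t(x)\le L^2w\}\Big(\mathbb 1\{w\ge s^\nu\}+\Omega_{2Lw^{1/\nu}}(F(x))\Big).$$
Let $W=W_1(x_t,\hat\sigma_{t-1}(x_t))+W_2(x_t,\sigma_{t-1}(x_t))$, and let $W'$ be the same expression with $F$ and $\tilde F$ exchanged.

Use the version of (18) for the point at which $w$ is attained. Step 1 then gives $R\le CL(W+W')$ on the remaining outcomes. Exchangeability yields
$$\mathbb Er_t(x_t)\lessapprox\eta+\mathbb E[\mathbb 1_{\mathcal E}W].$$
Given $(\mathcal D_{t-1},F,\tilde F)$, the index $i_t$ equals any specified maximizing index with probability at least $p_{\min}$. Apply this to each of the two terms of $W$. With $w_t=\sigma_{t-1}(x_t,i_t)$ and $\hat w_t=\hat\sigma_{t-1}(x_t,i_t)$, we obtain
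$$\mathrm{BayesRegret}(T)\lessapprox T\eta+\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_t\big(W_1(x_t,\hat w_t)+W_2(x_t,w_t)\big)\Big].$$

**Step 3: summation.** A nonzero $W_1$ term has $x_t$ in a cell of $\mathcal N_s$. By Cauchy–Schwarz and Lemma A.3(2), these terms sum to at most $\sqrt{CT|\mathcal N_s|\ln T}$. By Jensen's inequality, Lemma A.4 and (15), their expected contribution is $\lessapprox\sqrt{Ts^{-k}}\le CT\eta$.

Group the $W_2$ terms by the dyadic $u$ with $(u/2)^\nu<w_t\le u^\nu$. Only the $O(\ln T)$ groups with $u^\nu>\eta$ contribute. A nonzero term in such a group has $x_t$ in a cell of $\mathcal N_u$. By Lemma A.3(3), the $w_t$ of the group sum to at most $Cu^{-\nu}\ln T$ in each cell. By (4) and Lemma A.4, the expected contribution of the group is therefore
$$\lessapprox\ \mathbb 1\{u\ge s\}\,u^{-\nu-k}+u^{-\nu+j-k}\ \le\ \eta^{-1}s^{-k}+\eta^{-1-(k-j)_+/\nu}\ \le\ CT\eta.$$
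Since $T\eta\asymp T^\rho$, the proof is complete. □

### A.4 Proof of Proposition 4.3

Use $R$ and $w$ from Section A.3, now with $\eta=T^{-1/2}$ and $s=1$. On $\mathcal G_t$ we still have $R\le CL(w+\eta)$, because this needs only (13) and the Lipschitz property. Outcomes with $w\le\eta$ contribute $\lessapprox\eta$. On the others, $R\le L^2w$. The exchangeability and context arguments of Step 2 give
$$\mathrm{BayesRegret}(T)\lessapprox T\eta+\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_tw_t\,\mathbb 1\{w_t>\eta,\ r_t(x_t)\le L^2w_t\}\Big].$$
Group the terms as in Step 3. By Lemma A.3(3) and the last claim of Lemma A.4, each group contributes $\lessapprox u^{-\nu}\le1/\eta=\sqrt T$. □

### A.5 Proof of Lemma A.1

The spectral density of $f$ is proportional to $(\omega_0^2+|\omega|^2+|\omega'|^2)^{-\nu-(m+\ell)/2}$ for some $\omega_0>0$. Integrate out $\omega'\in\mathbb R^\ell$ and write $a=(\omega_0^2+|\omega|^2)^{1/2}$. The matrix spectral density of $F$ is then $S(\omega)=Ca^{-2\nu-m}\Sigma(a)$, where
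$$\Sigma(a)_{ii'}=\int(1+|\omega'|^2)^{-\nu-(m+\ell)/2}\,e^{\mathrm ia\,\omega'\cdot(c^{(i)}-c^{(i')})}\,d\omega'.$$
The matrix $\Sigma(a)$ is continuous in $a\ge\omega_0$. It is positive definite because distinct characters are linearly independent. By the Riemann–Lebesgue lemma, it tends to a positive multiple of the identity as $a\to\infty$. Consequently,
$$c(1+|\omega|)^{-2\nu-m}I\preceq S(\omega)\preceq C(1+|\omega|)^{-2\nu-m}I.$$

The upper bound gives finite spectral moments of some order above $4$. The increment bounds follow, Kolmogorov's criterion gives $C^2$ paths, and Fernique's theorem gives the tails.

The lower bound gives nondegeneracy. The covariance of $F_i(x)$ and $F_{i'}(x')$ is even in $x-x'$, so its gradient vanishes at $x=x'$. This gives independence.

Finally, a smooth compactly supported $\psi$ satisfies
$$\|\psi\|_{\mathcal H}^2\le C\int\hat\psi^*S^{-1}\hat\psi\,d\omega\le C\int|\hat\psi|^2(1+|\omega|)^{2\nu+m}\,d\omega.$$
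Multiplying by a cutoff proves the first claim of part 3. A change of variables proves the second. □

### A.6 Proof of Lemma A.2

The $m$ functions $x\mapsto x_i\mathbf 1$ are linearly independent elements of $\mathcal H$. Splitting off their span gives $F(x)=F'(x)+(\theta^\top x/\alpha)\mathbf 1$, where $\theta$ is a nondegenerate Gaussian vector independent of $F'$. By (1), $g_t(x)=\phi_t(F'(x))+\theta^\top x$.

Fix $i$, and condition on $F'$ and the other coordinates of $\theta$. Then $\theta_i$ has density at most $C$. The function $H(\theta_i)=\max g_t$ is convex, and its right derivative $X_i$ is nondecreasing with values in $[0,1]$.

Fix $K>0$ and apply the weak-type Hardy–Littlewood inequality to the measure $dX_i$, whose mass is at most $1$. Outside a set of $\theta_i$ of Lebesgue measure $C/K$,
$$|X_i(\theta_i+\tau)-X_i(\theta_i)|\le K|\tau|\quad\text{for all }\tau.$$
For such $\theta_i$ and every $x$,
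$$g_t(x)+\tau x_i\le H(\theta_i+\tau)\le H(\theta_i)+\tau X_i(\theta_i)+K\tau^2/2.$$
Optimizing over $\tau$ gives $r_t(x)\ge(x_i-X_i(\theta_i))^2/(2K)$. In particular, $x_i^*=X_i(\theta_i)$. With probability at least $1-C/K$ this holds for every $i$, and then $\kappa_t(F)\ge1/(2mK)$. □

### A.7 Proof of Lemma A.3

**A local summary.** Let $Q\subset\mathbb R^m$ be a cube of side $h\le3$, and let $q=\lceil\nu\rceil$. Let $\chi_Q$ consist of the values of $F$ on the regular grid of $(q+1)^m$ points in $Q$, each perturbed by independent $\mathcal N(0,h^{2\nu})$ noise. This vector has bounded dimension and is used only in the analysis.

Tensor polynomial interpolation on this grid reproduces polynomials of degree $q$. Apply it to $x\mapsto e^{\mathrm i\omega\cdot x}$. If $h|\omega|\le1$, Taylor's theorem bounds the errors on $Q$ in value and gradient by $C(h|\omega|)^{q+1}$ and $C(h|\omega|)^{q+1}/h$. Otherwise they are at most $C$ and $C|\omega|$.

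Integrate the squared errors against the spectral density. It follows that the interpolant of $\chi_Q$ estimates $F$ and $\nabla F$ on $Q$ with mean squared errors at most $Ch^{2\nu}$ and $Ch^{2\nu-2}$. The added noise contributes terms of the same orders.

Given $\mathcal D_{t-1}$, the pair $(F,\chi_Q)$ is Gaussian, with the same covariance as if the observed points had been fixed in advance. Write
$$F-\mu_{t-1}=Y+Z,\qquad Z=F-\mathbb E[F\mid\mathcal D_{t-1},\chi_Q].$$
Given $\mathcal D_{t-1}$, the processes $Y$ and $Z$ are independent centered Gaussians. Gaussian conditioning decreases variances, so on $Q$,
$$\operatorname{Var}Z_i(x)\le Ch^{2\nu},\qquad\operatorname{Var}\partial_lZ_i(x)\le Ch^{2\nu-2}.\tag{19}$$
Define $\hat\sigma_{t-1,Q}^2(x,i)=\operatorname{Var}Y_i(x)=\sigma_{t-1}^2(x,i)-\operatorname{Var}Z_i(x)$.

The Gaussian update formula gives
$$\frac{\det\operatorname{Cov}(\chi_Q\mid\mathcal D_t)}{\det\operatorname{Cov}(\chi_Q\mid\mathcal D_{t-1})}=1-\frac{\hat\sigma_{t-1,Q}^2(x_t,i_t)}{\sigma^2+\sigma_{t-1}^2(x_t,i_t)}.$$
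The initial covariance has diagonal entries $1+h^{2\nu}$, and the final covariance is at least $h^{2\nu}I$. Taking logarithms and telescoping yields
$$\sum_{t=1}^T\hat\sigma_{t-1,Q}^2(x_t,i_t)\le C\ln(1+h^{-2\nu}).\tag{20}$$

*Part 2.* For each $s$-cell $Q$, let $Q^+$ be the concentric cube of side $3s$. Define $\hat\sigma_{t-1}(x,i)$ as the maximum of $\hat\sigma_{t-1,Q^+}(x,i)$ over the cubes $Q^+$ that contain $x$. At most $5^m$ such cubes meet a given cell, so (20) proves the claim.

*Part 3.* Split the $u$-cell into a bounded number of cubes $Q'$, small enough that the first bound in (19) is at most $\frac12(u/2)^{2\nu}$. Every counted iteration with $x_t\in Q'$ has $\hat\sigma_{t-1,Q'}^2(x_t,i_t)\ge\frac12(u/2)^{2\nu}$. Now apply (20).

*Part 1.* Let $H$ be a continuous centered Gaussian process on a subset of $\mathcal X$, with increment variances at most $C|x-x'|^2$. For any fixed $b$, with probability at least $1-T^{-b}$,
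$$|H(x)|\le C_b\sqrt{\ln T}\,\big(\sqrt{\operatorname{Var}H(x)}+1/T\big)\quad\text{for all }x.$$
To see this, cover the domain by $O(T^m)$ sets of diameter $1/T$, and apply the Gaussian tail bound at one point of each. Within each set the standard deviation varies by $O(1/T)$. Dudley's bound and the Borell–TIS inequality bound the oscillation there by $C_b\sqrt{\ln T}/T$, with enough probability for a union bound.

Apply this, conditionally on $\mathcal D_{t-1}$, to the coordinates of $F-\mu_{t-1}$, and to those of $Y$ and $\nabla Z$ on each $Q^+\cap\mathcal X$. There are polynomially many such processes, and their increment variances are dominated by those of the prior. Integrating $\nabla Z$ along the segment from $x$ to $x'$ and using (19) gives (13) and (14) for $F-\mu_{t-1}$, with $L/2$ in place of $L$.

The process $\tilde F-\mu_{t-1}$ has the same conditional law, so subtraction gives the bounds for $\Delta$. The Lipschitz bounds follow from Lemma A.1. □

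### A.8 Proof of Lemma A.4

Let $\partial\phi(z)$ be the Clarke gradient, the convex hull of the limits of gradients of $\phi$ at points tending to $z$. We use the following first-order condition (Clarke, 1983, Proposition 2.3.2 and Theorem 2.3.10). If $\phi$ is Lipschitz, $F$ and $H$ are $C^1$, and $\phi\circ F-H$ has an interior local maximum at $x'$, then $\nabla H(x')=\nabla F(x')^\top\lambda$ for some $\lambda\in\partial\phi(F(x'))$.

Work on $\mathcal E$, and suppose $r_t(x)\le L^2u^2$. Let $x'$ maximize $g_t(\cdot)-|\cdot-x|^2$ over $\mathcal X$. Then $|x'-x|\le Lu$.

Consider the face of $\mathcal X$ whose relative interior contains $x'$, and let $S$ be its set of free coordinates. The first-order condition on this face gives $\lambda\in\partial\phi_t(F(x'))$ with $|\lambda^\top\partial_lF(x')|\le2Lu$ for $l\in S$. Round $x'$ to a nearest point $\zeta\in u\mathbb Z^m$, which lies on the same closed face. Every $\lambda'$ within distance $u$ of $\lambda$ satisfies
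$$|\lambda'^\top\partial_lF(\zeta)|\le CLu\qquad(l\in S).\tag{21}$$

We record three counting facts.

- The face has $O(u^{-|S|})$ grid points.
- Each grid point arises in this way from at most $CL^m$ cells.
- For fixed $\zeta$ and $\lambda'$ with $|\lambda'|\ge c$, event (21) has probability $\lessapprox u^{|S|}$ and is independent of $F(\zeta)$, by Lemma A.1.

**Changing objectives.** By (1), all the Clarke gradients lie in $\{\lambda:\mathbf 1^\top\lambda=\alpha,\ |\lambda|\le C_0\}$. This set is bounded away from $0$ and has a $u$-net of size $O(u^{-(n-1)})$. Summing over faces, grid points and net points gives $\mathbb E[\mathbb 1_{\mathcal E}|\mathcal N_u|]\lessapprox u^{-(n-1)}$.

On a cell associated with $\zeta$, we have $|F(x)-F(\zeta)|\le CL^2u$. By (4),
$$\Omega_{2Lu}(F(x))\le\Omega_{CL^2u}(F(\zeta)).$$
The right side has expectation $\lessapprox u^j$ and is independent of (21). The weighted count is therefore $\lessapprox u^{j-(n-1)}$.

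Alternatively, summing over all $u^{-m}$ cells, with $\zeta$ a vertex of each, gives the bounds $u^{-m}$ and $u^{j-m}$ up to logarithms. Taking the smaller bounds proves the first two claims.

**A fixed TV objective.** In both cases of Proposition 4.3, $\phi_t=\phi$ does not depend on $t$. Let $\pi$ be the ordering, including ties, of the coordinates of $F(x')$, and suppose these coordinates take $b$ distinct values. There are finitely many such orderings. The vectors with ordering $\pi$ span a subspace $E_\pi$ of dimension $b$.

Since $\phi$ is continuous and linear on each ordering cone, its Clarke gradient is the same polytope $\Lambda_\pi$ at every $z$ with ordering $\pi$. For all such $z$ and all $\lambda\in\Lambda_\pi$, we have $\lambda^\top z=\phi(z)$. Thus $\dim\Lambda_\pi\le n-b$, and $\Lambda_\pi$ has a $u$-net of size $O(u^{-(n-b)})$. Moreover, $F(\zeta)$ must lie within $CLu$ of $E_\pi$, which has probability $\lessapprox u^{n-b}$.

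If $0\notin\Lambda_\pi$, the expected count for this face and ordering is
$$\lessapprox u^{-|S|}\cdot u^{-(n-b)}\cdot u^{n-b}\cdot u^{|S|}=1.$$
This covers every $\pi$ when $\alpha>0$. For WCS it covers $b\ge2$, because then $\phi(z)\ne0$. In the remaining case, WCS with $b=1$, we use only the condition on $F(\zeta)$. The expected count is then $\lessapprox u^{-|S|}u^{n-1}\le1$, since $n>m$. □
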